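\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newcommand{\Dir}{\mathrm{Dir}}
\newcommand{\Gam}{\mathrm{Gamma}}

\title{A Short Proof of Differential Privacy for\\ Teachers that Use the Dirichlet Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A reinforcement learning teacher can mask its policy by releasing a Dirichlet sample centered on that policy.
Gohari, Chen, Wu, Hale, and Topcu showed that this release is differentially private when the policy is a Lipschitz function of the observation.
Their proof imports a log-concavity result for Dirichlet probabilities and then optimizes a ratio of gamma functions.
We give a short, self-contained proof that needs neither step and consists of one coupling and one case distinction.
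It yields the same $\delta$ and removes all gamma-function terms from $\epsilon$.
\end{abstract}

\section{Introduction}
A trained agent can speed up the training of another agent by showing it how to act, but each demonstration reveals an output of the trained agent's neural network.
Gohari, Chen, Wu, Hale, and Topcu \cite{source} therefore pass the demonstrations through the Dirichlet mechanism of \cite{dirichlet}.
Their main theorem states that the result is $(\epsilon,\delta)$-differentially private.

The proof in \cite{source} discards every output that has a small entry, and this leaves two extremal problems.
The first is to find the policy whose output is most likely to be discarded, which is done by citing the log-concavity result in Lemma~2 of \cite{dirichlet}.
The second is to bound the ratio of two normalizing constants, which is done by solving two constrained optimization problems.
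We make two observations, each of which removes one of these problems.

The first observation is that a one-sided bound on the likelihood ratio of two policies never involves all entries of the output, because one probability vector cannot lie strictly below another in every entry.
Some entry is thus unconstrained.
Moving mass into that entry only decreases the others, and $\delta$ follows from this monotonicity.

The second observation is that the ratio of normalizing constants need not be estimated.
If it is small, the privacy inequality for an event follows from an upper bound on the likelihood ratio.
If it is large, the inequality follows from a lower bound on the likelihood ratio, applied to the complementary event.

\section{Preliminaries}
This section fixes the notation, describes the setting of \cite{source}, and recalls differential privacy.

\subsection{Notation}
We write $[m]:=\{1,\dots,m\}$ and denote the set of probability vectors in $\mathbb{R}^m$ by $\Delta_m$.
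The set $\Delta_{m,\eta}$ consists of those vectors in $\Delta_m$ whose entries are all at least $\eta$.
Throughout, $m\ge2$ and $0<\eta\le 1/m$, and
\[
    v:=[\eta,\ \dots,\ \eta,\ 1-(m-1)\eta]^\top\in\Delta_{m,\eta}.
\]
For $a>0$, $\Gam(a)$ is the distribution on $(0,\infty)$ with density proportional to $g^{a-1}e^{-g}$.
We let $\Gam(0)$ be the point mass at zero.

\subsection{Problem Statement}
A teacher with $m$ actions is a map $f:\mathbb{R}^d\to\Delta_{m,\eta}$ from observations to policies.
We assume that $f$ is $L$-Lipschitz, that is, $\|f(X)-f(X')\|_2\le L\|X-X'\|_2$ for all $X$ and $X'$.
Given an observation $X$, the teacher releases a randomized version of $f(X)$.
The problem is to bound how well this release distinguishes $X$ from nearby observations.

\subsection{Differential Privacy}
We use the standard definition \cite{dworkroth} with the adjacency relationship of \cite{source}.

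\begin{definition}[\textsc{adjacency}]
For $b\ge0$, observations $X,X'\in\mathbb{R}^d$ are called $b$-adjacent when $\|X-X'\|_2\le b$.
\end{definition}

\begin{definition}[\textsc{differential privacy}]\label{def:dp}
A randomized map $M$ from $\mathbb{R}^d$ to $\Delta_m$ is called $(\epsilon,\delta)$-differentially private when
\[
    \mathbb{P}(M(X)\in S)\le e^{\epsilon}\,\mathbb{P}(M(X')\in S)+\delta
\]
holds for every $b$-adjacent pair $X,X'$ and every measurable $S\subseteq\Delta_m$.
\end{definition}

\section{Privacy-Preserving Teachers}
In this section, we recall the teacher's mechanism and prove its privacy guarantee.
For $k>0$ and $p\in\Delta_{m,\eta}$, the Dirichlet mechanism outputs a random vector $\Dir_k(p)\in\Delta_m$ with density proportional to $\prod_{i\in[m]}z_i^{kp_i-1}$.
Its entries are almost surely positive, so we ignore the boundary of the simplex.

We use the textbook construction of this distribution \cite[Chapter XI]{devroye}.
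If $Y_i\sim\Gam(a_i)$, $i\in[n]$, are independent, then their sum has distribution $\Gam(\sum_i a_i)$.
Moreover, when every $a_i$ is positive, $Y/\sum_i Y_i$ has density proportional to $\prod_i z_i^{a_i-1}$.
Both facts follow from the substitution $y=sz$ with $s>0$ and $z\in\Delta_n$, which has Jacobian $s^{n-1}$ and turns the joint density into a multiple of $s^{\sum_i a_i-1}e^{-s}\cdot\prod_i z_i^{a_i-1}$.

The following is Theorem~1 of \cite{source} with a smaller, explicit $\epsilon$.
Restricting $\tau$ to $(0,1/m)$ loses nothing, since larger values give $\delta=1$.

\begin{theorem}\label{thm:main}
Let $f:\mathbb{R}^d\to\Delta_{m,\eta}$ be $L$-Lipschitz, and let $k>0$, $b\ge0$, and $\tau\in(0,1/m)$.
Under $b$-adjacency, $M=\Dir_k\circ f$ is $(\epsilon,\delta)$-differentially private with
\begin{equation}\label{eq:delta}
    \delta=1-\mathbb{P}\left(\Dir_k(v)\in\Delta_{m,\tau}\right)
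\end{equation}
and
\begin{equation}\label{eq:epsilon}
    \epsilon=\sqrt{m}\,Lbk\log(1/\tau).
\end{equation}
\end{theorem}

\begin{proof}
Fix $b$-adjacent $X$ and $X'$.
Put $p=f(X)$ and $q=f(X')$, and let $P$ and $Q$ be the laws of $\Dir_k(p)$ and $\Dir_k(q)$.
Define
\[
    A:=\{z \mid z_i\ge\tau \text{ whenever } p_i<q_i\},
    \qquad
    B:=\{z \mid z_i\ge\tau \text{ whenever } p_i>q_i\}.
\]

We first show that
\begin{equation}\label{eq:likely}
    P(A)\ge1-\delta \qquad\text{and}\qquad Q(B)\ge1-\delta.
\end{equation}
By symmetry between $p$ and $q$, it suffices to prove the first inequality.
Since $p$ and $q$ have the same sum, we may number the actions so that $p_m\ge q_m$.
Then $A$ places no constraint on $z_m$.
Take independent $G_i\sim\Gam(k\eta)$ and $H_i\sim\Gam(k(p_i-\eta))$ for $i\in[m]$, let $T$ be the sum of all $2m$ variables, and set
\[
    Z:=\frac1T\big(G_1+H_1,\ \dots,\ G_m+H_m\big),
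    \qquad
    V:=\frac1T\Big(G_1,\ \dots,\ G_{m-1},\ G_m+\sum_{i\in[m]}H_i\Big).
\]
By the construction above, $Z$ has law $P$ and $V$ has the law of $\Dir_k(v)$.
Since $Z_i\ge V_i$ for all $i<m$, the event $V\in\Delta_{m,\tau}$ implies $Z\in A$, which proves \eqref{eq:likely}.

Next, the ratio of the density of $P$ to that of $Q$ is $\rho(z)=c\prod_{i\in[m]} z_i^{k(p_i-q_i)}$ for some constant $c>0$.
The positive exponents sum to $t:=k\|p-q\|_1/2$ and the negative exponents sum to $-t$.
As every $z_i$ is at most $1$,
\[
    \rho\le c\,\tau^{-t} \ \text{ on } A
    \qquad\text{and}\qquad
    \rho\ge c\,\tau^{t} \ \text{ on } B.
\]
Also, $\|p-q\|_1\le\sqrt m\,\|p-q\|_2\le\sqrt m\,Lb$, so $\tau^{-2t}\le e^\epsilon$.

Now let $S\subseteq\Delta_m$ be measurable.
If $c\,\tau^t\le1$, then $\rho\le\tau^{-2t}\le e^\epsilon$ on $A$, and \eqref{eq:likely} gives
\[
    P(S)\le P(S\cap A)+\delta\le e^\epsilon Q(S)+\delta.
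\]
Otherwise, $\rho\ge1$ on $B$, and \eqref{eq:likely} gives
\[
    P(S)\le 1-P(B\setminus S)\le 1-Q(B\setminus S)\le Q(S)+\delta\le e^\epsilon Q(S)+\delta. \qedhere
\]
\end{proof}

\noindent\textbf{Remark.}
The value \eqref{eq:delta} is exactly the $\delta$ of \cite{source}.
That paper gives $\epsilon$ in two forms, and Theorem~\ref{thm:main} implies both.
Its statement has $\epsilon=\mathcal{O}(k\log(k)\cdot b\cdot L\cdot\log(1/\tau))$, and \eqref{eq:epsilon} achieves this order without the factor $\log(k)$.
Here $m$ is held fixed, as it must be (see Section~\ref{sec:appendix}).
Its proof arrives at the explicit value
\begin{equation}\label{eq:old}
    \sqrt{m}\,Lbk\log(1/\tau)+\Big[\sum_{i\in[m]}\log\Gamma(kv_i)-m\log\Gamma(k/m)\Big],
\end{equation}
where $\Gamma$ is the gamma function.
The bracket is nonnegative by Jensen's inequality for the convex function $\log\Gamma$, so \eqref{eq:epsilon} never exceeds \eqref{eq:old}.
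For example, take $m=3$, $k=30$, $\eta=1/30$, $Lb=0.005$, and $\tau=10^{-4}$.
The bracket equals $\log(27!/(9!)^3)$, and dropping it lowers $\epsilon$ from about $28.5$ to about $2.4$.

\section{Conclusions and Discussions}
We proved the privacy theorem of \cite{source} from the gamma construction of the Dirichlet distribution and the form of its density.
Unlike \eqref{eq:old}, the resulting $\epsilon$ is proportional to $b$ and does not depend on $\eta$.

The coupling uses only the first $m-1$ entries of $V$.
Theorem~\ref{thm:main} therefore also holds with $\delta$ replaced by
\[
    \mathbb{P}\Big(\min_{i<m}V_i<\tau\Big)\le(m-1)\,\mathbb{P}\big(\mathrm{Beta}(k\eta,\,k(1-\eta))<\tau\big).
\]
A teacher can thus certify a value of $\delta$ with a one-dimensional integral, whereas \cite{source} estimates $\delta$ by sampling.

The proof in \cite{source} passes through the stronger notion of probabilistic differential privacy \cite{onthemap}.
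We verify Definition~\ref{def:dp} directly, which is the conclusion of their theorem, and we make no claim about that intermediate notion.

\section{Related Works}
The closest work is \cite{source}, to which the theorem is due.
It extends the analysis in \cite{dirichlet}, where adjacent inputs differ in two entries.
The recent work \cite{markov} adapts that analysis to counting queries on a database.
All three fix one set of admissible outputs for all inputs, and their expressions for $\epsilon$ contain gamma or beta functions.
Our sets $A$ and $B$ depend on the pair of inputs, which is what frees an entry for the coupling.

Splitting gamma variables to compare Dirichlet vectors is a classical device.
The preservation theorem of Proschan and Sethuraman \cite{schur1} combines the underlying semigroup property with total positivity, and \cite{schur2} applies it to the Dirichlet family.
That theory could replace the log-concavity result used in \cite{source}, since it shows that $v$ minimizes $\mathbb{P}(\Dir_k(p)\in\Delta_{m,\tau})$ over $p\in\Delta_{m,\eta}$.
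Our proof does not need this extremal statement.

The idea that normalization itself controls a normalizing constant is familiar from the exponential mechanism \cite{expmech} and from posterior sampling \cite{free,zhouliu}.
There, a log-likelihood ratio whose range is bounded over the whole output space yields pure differential privacy.
Our case distinction is a variant of this idea in which the upper and lower bounds hold on different sets, each likely under a different law.

Finally, the works \cite{geumlek,ponnoprat,zhouliu} analyze Dirichlet samples under R\'enyi differential privacy.
Their bounds convert to $(\epsilon,\delta)$-guarantees that may be numerically better than ours, but those guarantees have a different form from \eqref{eq:delta} and \eqref{eq:epsilon}.

\section{Appendix}\label{sec:appendix}
This section is not used in the proof of Theorem~\ref{thm:main}.
It shows that the constant hidden in the $\mathcal{O}$-notation of \cite{source} must depend on $m$.

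Let $m\ge32$ be even, and set $\eta=1/(2m)$, $\tau=\eta/2$, and $k=m^3$.
Let $p$ have entries $3\eta$ in its first half and $\eta$ in its second half, and let $q$ be $p$ with the halves exchanged.
Take $d=b=1$ and $f(x)=p+\min\{\max\{x,0\},1\}(q-p)$, so that $f(0)=p$, $f(1)=q$, and $L=1/\sqrt m$.

Entry $i$ of $\Dir_k(v)$ has mean $v_i\ge2\tau$ and variance at most $v_i/k$.
Chebyshev's inequality and a union bound give
\[
    \delta\le\sum_{i\in[m]}\frac{4}{kv_i}\le\frac{8}{m}\le\frac14.
\]
Define $P$ and $Q$ as before, and let $S=\{z\mid z_1+\dots+z_{m/2}\ge1/2\}$.
For independent $G\sim\Gam(k/4)$ and $G'\sim\Gam(3k/4)$,
\[
    1-P(S)=Q(S)=\mathbb{P}(G\ge G')\le\mathbb{E}\big[e^{(G-G')/2}\big]=(16/27)^{k/4}\le\frac14.
\]
Hence $P(S)\le e^{\epsilon}Q(S)+\delta$ forces $\epsilon\ge(k/4)\log(27/16)-\log2$.
In contrast, $k\log(k)\,bL\log(1/\tau)=o(k)$ as $m\to\infty$.
For this family, \eqref{eq:epsilon} equals $k\log(4m)$ and is therefore optimal up to a factor of order $\log m$.

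\end{document}
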